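\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,times,hyperref}
\usepackage[margin=1in]{geometry}

\newcommand{\eps}{\varepsilon}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\id}{\mathrm{I}}
\newcommand{\Ad}{\mathrm{Ad}}
\newcommand{\re}{\mathrm{Re}\,}
\newcommand{\err}{\mathrm{err}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\nm}[1]{\|#1\|_2}
\newcommand{\mi}[2]{\mathrm{I}(#1:#2)}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{claim}{Claim}

\begin{document}
\title{Incompressible quantum ensembles at constant error}
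\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In blind compression, a sender must convey states drawn from a known ensemble without being told which states were drawn. Anshu, Leung and Touchette gave two equiprobable classical states of dimension $d$ that require $\log d-7$ bits per copy, even with free entanglement, when the per-copy error is of order $1/(d^4\log d)$. No pair of classical states has this property at an error independent of $d$.

We show that two copies of their staircase state, placed in independent random bases, require $2(1-O(\eps))\log d-3$ bits at every per-copy error $\eps$, with probability tending to one as $d$ grows. This approaches the cost of teleportation, and the linear dependence on $\eps$ is optimal. The proof rests on a dimension-free form of the Koashi--Imoto theorem for irreducible ensembles. If the states have eigenvalues $O(1/d)$ and their average has eigenvalues $\Omega(1/d)$, then the channels that preserve the states up to $\eps$ all have fidelity $1-O(\eps)$ with the identity if and only if the commutators with the states have a spectral gap. For the worst ensemble of $m$ states in sufficiently large dimension, we determine the rate to be $2(1-(1+\Theta(m^{-1/2}))\eps)_+\log d$, up to an additive $O(\log m)$. We also extend the original classical bound to error $1/d^2$.
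\end{abstract}

\section{Introduction}

\subsection{Blind compression at non-vanishing error}

Let $\cE=\{p_x,\rho^x\}$ be a finite ensemble of states on a register $C$ of dimension $d\geq2$, with average state $\omega=\sum_xp_x\rho^x$. A referee draws labels $x_1,\ldots,x_n$ independently and hands $\rho^{x_1}\otimes\cdots\otimes\rho^{x_n}$ to Alice. She does not see the labels. She sends a message to Bob, who has to reproduce the states. We study the following version of the task.
\begin{itemize}
\item Alice and Bob may share any entangled state, and the message is counted in bits. Teleportation therefore achieves the rate $2\log d$.
\item The error is \emph{local}: each output, together with its label, must be within trace distance $\eps$ of the ideal state. Lower bounds for local error also hold for \emph{global} error, which is measured on the whole block.
\end{itemize}
We write $R(\cE,\eps)$ for the least rate (Definition~\ref{def:protocol}).

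The case of vanishing error is well understood. Schumacher \cite{Sch} solved the unassisted problem for pure states. For mixed states the Holevo information is a lower bound \cite{Hor,BCFJS}, and the optimal rates follow from the structure theorem of Koashi and Imoto \cite{KI1,KI2}; see also \cite{KW}. Kuroiwa \cite{Kur} recently proved an exponential strong converse for global error. For non-vanishing local error, Khanian, Kuroiwa and Leung \cite{KKL} express the rate as an optimization over channels. Its value can be far below the Koashi--Imoto rate, because the underlying structure is unstable \cite{ALT,KL}.

Our starting point is the theorem of Anshu, Leung and Touchette \cite{ALT}. Their ensemble consists of $\id/d$ and the \emph{staircase state}, whose eigenvalues are $2c/(d(d+1))$ for $c=1,\ldots,d$, with equal probabilities. Its Holevo information is at most $1$, yet
\begin{equation}\label{eq:alt}
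R(\cE,\eps)\geq\log d-7\qquad\text{for}\quad\eps=\frac{1}{24\,d^4\log d}.
\end{equation}
For classical states the error has to shrink with $d$. Indeed, any two commuting states can be compressed at rate $O(\log\log d+\log\frac1\eps)$ \cite[Appendix A]{ALT}, and even at a rate independent of $d$ \cite{HW}.

Two recent papers show that non-commuting states behave differently when a \emph{single copy} must be stored in a memory of dimension $D<d$, without entanglement.
\begin{itemize}
\item Wolff, Christandl, Durhuus, Hirche and Winter \cite{WCDHW} use quantum expanders \cite{Has} to force a recovery error $\Omega(1-D/d)$, and hence a loss of mutual information with a reference system. The reference can be a qubit, or a classical label with at least three values. For large references they also give examples in which a bounded memory loses almost all of the mutual information.
\item Song and Zong \cite{SZ} obtain incompressibility for a specially constructed pair of states. Their key estimate concerns channels that fix $\omega$ exactly. Their general criterion asks that the distinct eigenvalues of $\omega^{-1/2}\rho^0\omega^{-1/2}$ be well separated, and that the compression of $\omega^2$ to each eigenspace be a scalar. They leave open the effect of shared entanglement, the joint compression of many copies, and the question of which hypotheses can be relaxed.
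\end{itemize}
We address these three questions. We also determine the order of the largest error that an incompressible ensemble of $m$ states can tolerate.

\subsection{Main results, methods and consequences}

Call a state $\rho$ \emph{$(\kappa,\zeta)$-spread} if the eigenvalues $\alpha_1\leq\cdots\leq\alpha_d$ of $d\rho$ satisfy
\[
\alpha_d\leq\kappa,\qquad\text{and}\qquad\alpha_{c'}-\alpha_c\geq\zeta\quad\text{whenever }c'-c\geq d/16 .
\]
The staircase state is $(2,\frac1{16})$-spread. We write $y_+=\max\{y,0\}$.

\begin{theorem}\label{thm:two}
For all $\kappa\geq1$ and $\zeta>0$ there is a constant $B$ with the following property. Rotate two $(\kappa,\zeta)$-spread states by independent Haar random unitaries, and let $\cE$ be the equiprobable ensemble of the resulting states. With probability tending to $1$ as $d\to\infty$,
\[
R(\cE,\eps)\geq2(1-B\eps)\log d-2\log\kappa-1\qquad\text{for all }\eps\in[0,1].
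\]
In the other direction, every ensemble of two equiprobable states satisfies
\[
R(\cE,\eps)\leq2(1-8\eps)_+\log d+1 .
\]
\end{theorem}

For two randomly rotated staircase states, the lower bound reads $2(1-B\eps)\log d-3$, and the Holevo information is still at most $1$. In comparison with (\ref{eq:alt}), the rate is at least $\log d-3$ at the constant error $1/(2B)$, and at least $2\log d-5$ at error $1/(B\log d)$. By the upper bound, $1/\log d$ is the largest order of error at which an equiprobable pair can have rate $2\log d-O(1)$. The theorem also covers two independent states drawn from the Hilbert--Schmidt measure (Section~\ref{sec:two}).

Theorem~\ref{thm:two} follows from a deterministic criterion. For a $d\times d$ matrix $K$, let $\nm{K}$ be the normalized Hilbert--Schmidt norm and $K^\circ$ the traceless part. We say that $\cE$ \emph{has gap} $\gamma$ if
\begin{equation}\label{eq:gap}
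\sum_xp_x\nm{[d\rho^x,K]}^2\geq\gamma\,\nm{K^\circ}^2\qquad\text{for all }K .
\end{equation}
For a channel $\cN$ on $C$, let $\err(\cN)$ be the average trace distance between $\cN(\rho^x)$ and $\rho^x$. Let $\F(\cN)$ be its entanglement fidelity on the maximally mixed input.

\begin{theorem}\label{thm:rigid}
(a) Let $\kappa\geq1$ and $0<\gamma\leq1$. Suppose that $\cE$ has gap $\gamma$, that $d\rho^x\leq\kappa\id$ for all $x$, and that $d\omega\geq\id/\kappa$. Then every channel $\cN$ satisfies
\begin{equation}\label{eq:rigid}
1-\F(\cN)\leq B_0\,\err(\cN),
\end{equation}
where $B_0$ depends only on $\kappa$ and $\gamma$. Consequently,
\[
R(\cE,\eps)\geq2(1-\kappa B_0\eps)\log d-2\log\kappa-1 .
\]
(b) If an ensemble satisfies (\ref{eq:rigid}) for all channels, with some constant $B_0$, then it has gap $4/B_0^2$.
\end{theorem}

The Koashi--Imoto theorem implies that if only scalars commute with all the $\rho^x$, then only the identity channel fixes all of them. Theorem~\ref{thm:rigid} makes both the hypothesis and the conclusion quantitative, with no dependence on the dimension or on the number of states.

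With more states, the tolerable error approaches $1$. Let $R^*(m,d,\eps)$ be the supremum of $R(\cE,\eps)$ over ensembles of at most $m$ states in dimension $d$, with arbitrary probabilities.

\begin{theorem}\label{thm:many}
There is a bounded sequence $(c_m)_{m\geq2}$, with $c_m\to4\sqrt2$, such that for every $m\geq2$, every $d\geq d_0(m)$ and every $\eps\in[0,1]$,
\[
2\Big(1-\eps-\frac{c_m\eps}{\sqrt m}\Big)_+\log d-3\;\leq\;R^*(m,d,\eps)\;\leq\;2\Big(1-\eps-\frac{\eps}{\sqrt m}\Big)_+\log d+\log m .
\]
More precisely, for every integer $r\geq5$ and all large $d$, there is an ensemble of $2r^2$ equiprobable states with $R(\cE,\eps)\geq2(1-\frac{r}{r-4}\eps)\log d-3$ for all $\eps$.
\end{theorem}

So the worst-case rate stops growing with $d$ at the error $1-\Theta(m^{-1/2})$. For example, $128$ states suffice to force the rate $\log d-3$ at error $\frac14$.

Our method also improves (\ref{eq:alt}) for the classical ensemble of \cite{ALT} itself. In Appendix~\ref{app:classical} we prove $R(\cE,\eps)\geq\min\{\log d,\frac12\log\frac1\eps\}-6$. In particular, the bound in (\ref{eq:alt}) holds up to error $1/d^2$.

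The papers \cite{WCDHW,SZ} finish by applying an expander inequality to Kraus operators, and we borrow that step. The difficulty in Theorem~\ref{thm:rigid}(a) is to reach it. For a \emph{unital} channel, preserving a state forces the Kraus operators to commute with it. Here nothing is assumed about $\cN(\id)$, and with two states one cannot put $\id$ in their span without making them commute.

Following Petz's theory of sufficiency \cite{Petz}, we show instead that the modular rotations $K\mapsto\rho^{is}K\rho^{-is}$ of different preserved states act on the Kraus operators in almost the same way. We then split each Kraus operator into frequency components, which are approximate eigenvectors of all these rotations. The absolute value of such a component almost commutes with the states, so the gap applies to it. This rules out the non-zero frequencies, and a second use of the gap handles the zero frequency.

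\subsection{Conclusion}

For large $d$, the simple protocol that teleports some copies and measures the others is close to optimal in the worst case, in the sense of Theorems~\ref{thm:two} and~\ref{thm:many}. Among well-conditioned ensembles, a spectral gap is exactly what makes the rigidity bound (\ref{eq:rigid}) independent of the dimension.

Several questions remain. Our $B_0$ is explicit but exponential in $\kappa^8/\gamma^2$. The constant in Theorem~\ref{thm:two} is therefore far larger than the one that \cite{SZ} obtains for its special pair in the single-copy problem. We do not know whether $B_0$ can be made polynomial, or whether the eigenvalue bounds in Theorem~\ref{thm:rigid}(a) can be removed by weighting (\ref{eq:gap}). In Theorem~\ref{thm:many}, the coefficient of $m^{-1/2}$ is determined only to lie asymptotically between $1$ and $4\sqrt2$.

\section{Notation and tools}

\subsection{Matrices and channels}

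All registers are finite dimensional, and $\log$ has base $2$. On the space $M_d$ of $d\times d$ matrices we use the \emph{normalized} trace $\tr=\frac1d\Tr$ and the inner product $\tr(A^\dagger A')$, with norm $\nm{\cdot}$. Thus $K^\circ=K-\tr(K)\id$. The operator norm is $\|\cdot\|$. We often use $|\tr(AA')|\leq\|A\|\,\tr|A'|$ and $\tr|AA'|\leq\nm{A}\nm{A'}$. For a unitary $U$, the map $\Ad_U(K)=UKU^\dagger$ is a unitary operator on $M_d$. The trace distance is $\Delta(\rho,\sigma)=\frac12\Tr|\rho-\sigma|$.

For a channel $\cN(A)=\sum_iK_iAK_i^\dagger$ on $M_d$, the two quantities of the introduction are
\[
\err(\cN)=\sum_xp_x\,\Delta(\cN(\rho^x),\rho^x),\qquad\F(\cN)=\sum_i|\tr K_i|^2 .
\]
Since $\sum_iK_i^\dagger K_i=\id$, we have $\sum_i\nm{K_i}^2=1$, and so
\begin{equation}\label{eq:F}
1-\F(\cN)=\sum_i\nm{K_i^\circ}^2 .
\end{equation}

\subsection{Facts used in the proofs}

\begin{fact}[Entropy inequalities, see \cite{Wilde}]\label{fact:ent}
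Relative entropy and mutual information obey data processing. If $T$ is classical, then $\mi{W}{T\,|\,E}\leq\log|T|$. If $W_1,\ldots,W_n$ are in a product state, then $\mi{W_1\cdots W_n}{C_1\cdots C_n}\geq\sum_j\mi{W_j}{C_j}$.
\end{fact}

\begin{fact}[Commutators]\label{fact:lip}
If $A$ is normal with eigenvalues $\alpha_c$, then in an eigenbasis of $A$,
\[
\nm{[A,K]}^2=\frac1d\sum_{c,c'}|\alpha_c-\alpha_{c'}|^2|K_{cc'}|^2 .
\]
In particular, $\nm{[\,|A|,K]}\leq\nm{[A,K]}$ for Hermitian $A$.
\end{fact}

\begin{fact}[Strong convergence, {\cite[Corollary 3]{BC}}]\label{fact:bc}
Fix $r\geq2$ and let $U_1,\ldots,U_r$ be independent Haar unitaries in $M_d$. Let $u_1,\ldots,u_r$ be the generators of the free group $\mathbb F_r$, acting on $\ell^2(\mathbb F_r)$ by left translation. Fix a non-commutative polynomial in $r$ unitaries and their adjoints. As $d\to\infty$, its operator norm at $(U_j)_j$ converges in probability to its norm at $(u_j)_j$. The same holds for its norm at $(\Ad_{U_j})_j$, restricted to traceless matrices.
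\end{fact}

\begin{fact}[Eigenvalues of a Haar unitary, \cite{DS}]\label{fact:eig}
The empirical eigenvalue distribution of a Haar unitary converges in probability to the uniform measure on the circle. Hence the ordered arguments $0\leq\phi_1<\cdots<\phi_d<2\pi$ of the eigenvalues satisfy $\max_c|\phi_c-2\pi c/d|\to0$ in probability.
\end{fact}

\section{Lower bound on the rate in terms of channel fidelity}

The following is the task of \cite{ALT}, stated for states that need not commute.

\begin{definition}[Entanglement-assisted blind compression]\label{def:protocol}
Let $\rho_{XC}=\sum_xp_x\ket{x}\bra{x}\otimes\rho^x$. The referee and Alice share $\rho_{XC}^{\otimes n}$, with Alice holding $C_1\cdots C_n$. Alice and Bob share an independent state on $E_AE_B$. In an $(n,R,\eps)$ protocol, Alice maps $C_1\cdots C_nE_A$ to a classical register $T$ with $|T|\leq2^{nR}$, and Bob maps $TE_B$ to $C'_1\cdots C'_n$. For every $j$, the final state of $X_jC'_j$ must be within trace distance $\eps$ of $\rho_{XC}$. The infimum of $R$ over all $n$ and all such protocols is $R(\cE,\eps)$.
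\end{definition}

Let $\psi_{WC}$ be a purification of $\omega$. The first inequality below is the standard converse of entanglement-assisted rate distortion theory (see \cite{KKL}), and the second is a Fano-type bound.

\begin{lemma}\label{lem:single}
Suppose that $d\omega\leq\kappa\id$ and that an $(n,R,\eps)$ protocol exists. Then there is a channel $\cN$ with $\err(\cN)\leq\eps$ and
\[
R\;\geq\;\mi{W}{C'}_{(\mathrm{id}\otimes\cN)(\psi)}\;\geq\;2\big(1-\kappa(1-\F(\cN))\big)\log d-2\log\kappa-1 .
\]
\end{lemma}

\begin{proof}
Let $\cN_j$ be the channel from $C_j$ to $C'_j$ obtained by running the protocol with $\omega$ in all other inputs. The final state of $X_jC'_j$ is $(\mathrm{id}\otimes\cN_j)(\rho_{XC})$, so $\err(\cN_j)\leq\eps$. Now run the protocol on $\psi^{\otimes n}$. By Fact~\ref{fact:ent},
\[
nR\geq\mi{W^n}{T\,|\,E_B}\overset{(a)}=\mi{W^n}{TE_B}\geq\mi{W^n}{C'^n}\geq\sum_j\mi{W_j}{C'_j},
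\]
where $(a)$ holds because $W^n$ and $E_B$ are independent. The state of $W_jC'_j$ is $(\mathrm{id}\otimes\cN_j)(\psi)$. The first inequality follows by taking $\cN=\cN_j$ for the smallest term of the sum.

For the second inequality, apply the test $\{\psi,\id-\psi\}$ to $(\mathrm{id}\otimes\cN)(\psi)$ and to the product of its marginals. The acceptance probabilities are
\[
f=\sum_i|\Tr(K_i\omega)|^2\qquad\text{and}\qquad q=\Tr\big(\omega^2\cN(\omega)\big)\leq\kappa^2/d^2 .
\]
Data processing, and the fact that the binary entropy is at most $1$, give
\[
\mi{W}{C'}\geq f\log\tfrac1q-1\geq2f\log d-2\log\kappa-1 .
\]
Finally,
\[
1-f=\sum_i\min_{z\in\mathbb C}\Tr\big((K_i-z\id)^\dagger(K_i-z\id)\,\omega\big)\leq\kappa\sum_i\nm{K_i^\circ}^2,
\]
and (\ref{eq:F}) completes the proof.
\end{proof}

\section{Rigidity of ensembles with a spectral gap}

This section proves Theorem~\ref{thm:rigid}. Throughout, $\cN$ is a channel on $M_d$ with Kraus operators $K_i$, and $\cM=\cN-\mathrm{id}$. Note that $\tr\,\cM(A)=0$ and $\cM(A^\dagger)=\cM(A)^\dagger$. Part (a) has three steps.
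\begin{itemize}
\item We express a sum of squared commutators as a linear function of the errors that $\cN$ makes on two states.
\item We integrate this identity to compare the modular rotations of the two states.
\item We show that, given a gap, only near-scalar matrices are rotated in almost the same way by all the states.
\end{itemize}

\subsection{Comparing two modular rotations}

The quadratic form in the next lemma comes from Kosaki's variational formula for relative entropy \cite{Kos}.

\begin{lemma}\label{lem:identity}
Let $a,b$ be positive semidefinite, let $t>0$, and let $Z$ satisfy $Za+tbZ=a$. Then
\begin{multline*}
\sum_i\Big(\nm{[Z,K_i]a^{1/2}}^2+t\,\nm{[Z^\dagger,K_i]b^{1/2}}^2\Big)\\
=\tr\big((\id-Z)^\dagger(\id-Z)\,\cM(a)\big)+t\,\tr\big(ZZ^\dagger\,\cM(b)\big).
\end{multline*}
\end{lemma}

\begin{proof}
For any $Y$ and any $h\geq0$, expanding the square gives
\begin{align*}
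\sum_i\nm{[Y,K_i]h^{1/2}}^2&=\tr\big(Y^\dagger Y\cN(h)\big)+\tr(Y^\dagger Yh)-2\re\tr\big(Y^\dagger\cN(Yh)\big)\\
&=\tr\big(Y^\dagger Y\cM(h)\big)-2\re\tr\big(Y^\dagger\cM(Yh)\big).
\end{align*}
For $(Y,h)=(\id-Z,a)$ we have $Yh=tbZ$. As $\tr\,\cM(bZ)=0$, the last term, with its sign, is $2t\,\re\tr(Z^\dagger\cM(bZ))$. For $(Y,h)=(Z^\dagger,b)$ it is
\[
-2\re\tr\big(Z\cM(Z^\dagger b)\big)=-2\re\tr\big(Z^\dagger\cM(bZ)\big).
\]
These terms cancel when $t$ times the second identity is added to the first.
\end{proof}

We now integrate over $t$. Passing from resolvents to powers of the relative modular operator goes back to Petz \cite{Petz}, and was made quantitative by Carlen and Vershynina \cite{CV}. We need a version that is linear in the error.

\begin{lemma}\label{lem:modular}
Suppose that $\lambda\id\leq a,b\leq k\lambda\id$ with $\lambda>0$, and let $\xi=\tr|\cM(a)|+\tr|\cM(b)|$. For every $s>0$,
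\[
\sum_i\nm{a^{is}K_ia^{-is}-b^{is}K_ib^{-is}}^2\leq\frac{k^2}{\lambda}\,e^{2\pi s}\,\xi .
\]
\end{lemma}

\begin{proof}
The map $\Gamma(A)=bAa^{-1}$ is a positive definite operator on $M_d$. Let $Z_t=(1+t\Gamma)^{-1}(\id)$. Then
\[
Z_ta+tbZ_t=a,\qquad(\id-Z_t)a+tb(\id-Z_t)=tb .
\]
The equation $Aa+tbA=Y$ has the unique solution $A=\int_0^\infty e^{-vtb}Ye^{-va}\,dv$, whose norm is at most $\|Y\|/(\lambda(1+t))$. Therefore
\[
\|Z_t\|\leq\frac{k}{1+t},\qquad\|\id-Z_t\|\leq\frac{kt}{1+t}.
\]

We bound the right side of Lemma~\ref{lem:identity}. For $t\leq1$, the matrix $(\id-Z_t)^\dagger(\id-Z_t)$ has norm at most $k^2t$. For $t\geq1$ we subtract $\id$ from it, which is allowed because $\tr\,\cM(a)=0$. The result is $-Z_t-Z_t^\dagger(\id-Z_t)$, of norm at most $2k^2/t$. Also, $t\|Z_t\|^2\leq k^2\min\{t,1/t\}$ for all $t$. Using $a\geq\lambda\id$ on the left side, we obtain
\begin{equation}\label{eq:resolvent}
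\sum_i\nm{[Z_t,K_i]}^2\leq\frac{2k^2\xi}{\lambda}\,\min\{t,1/t\}.
\end{equation}

For $y>0$ and $|\re z|<1$,
\[
y^{-z}-1=\frac{\sin\pi z}{\pi}\int_0^\infty t^{z-1}\Big(\frac1{1+ty}-\frac1{1+t}\Big)dt .
\]
This is Euler's beta integral when $0<\re z<1$, and both sides are analytic in the whole strip. Substitute $\Gamma$ for $y$, set $z=is$, and apply the result to $\id$. Since $\Gamma^{-is}(\id)=b^{-is}a^{is}$, taking the commutator with $K_i$ gives
\[
[b^{-is}a^{is},K_i]=\frac{\sin(\pi is)}{\pi}\int_0^\infty t^{is-1}\,[Z_t,K_i]\,dt .
\]
Now use Minkowski's inequality, (\ref{eq:resolvent}), and $\int_0^\infty\min\{t,1/t\}^{1/2}\frac{dt}{t}=4$:
\[
\sum_i\nm{[b^{-is}a^{is},K_i]}^2\leq\frac{32\sinh^2(\pi s)}{\pi^2}\cdot\frac{k^2\xi}{\lambda}\leq e^{2\pi s}\,\frac{k^2\xi}{\lambda}.
\]
Multiplying each commutator by $b^{is}$ on the left and by $a^{-is}$ on the right preserves its norm and yields the statement.
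\end{proof}

\subsection{Matrices on which all rotations agree}

In this subsection, $V_x$ are unitaries and $0<g\leq1$ is a number such that
\begin{equation}\label{eq:ugap}
V_x+V_x^\dagger\geq\id\quad\text{for all }x,\qquad\sum_xp_x\nm{[V_x,K]}^2\geq g^2\nm{K^\circ}^2\quad\text{for all }K .
\end{equation}
We write $\cV_x=\Ad_{V_x}$.

\begin{lemma}\label{lem:fourier}
Assume (\ref{eq:ugap}). Let $\cU=\Ad_U$ for any unitary $U$, and let $L\geq968/g^4$ be an integer. Then every $K\in M_d$ satisfies
\[
\nm{K^\circ}^2\leq2\sum_{\ell=1}^L\sum_xp_x\nm{(\cV_x^\ell-\cU^\ell)K}^2 .
\]
\end{lemma}

\begin{proof}
Neither side changes when a scalar is added to $K$, so assume that $K$ is traceless. Put
\[
D_\ell^2=\sum_xp_x\nm{(\cV_x^\ell-\cU^\ell)K}^2,\qquad S^2=\sum_{\ell=1}^LD_\ell^2 .
\]
For $z$ on the unit circle, define the traceless matrix $K(z)=\sum_{\ell=0}^{L-1}z^{-\ell}\,\cU^\ell K$. Claim~\ref{clm:twist} below gives
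\begin{equation}\label{eq:twist}
\nm{K(z)}\leq\frac{11}{g^2}\Big(\sum_xp_x\nm{(\cV_x-z)K(z)}^2\Big)^{1/2}.
\end{equation}
The sum $(\cU-z)K(z)$ telescopes, so
\begin{equation}\label{eq:telescope}
(\cV_x-z)K(z)=\big(z^{1-L}\,\cU^LK-zK\big)+\sum_{\ell=0}^{L-1}z^{-\ell}(\cV_x-\cU)\,\cU^\ell K .
\end{equation}

Take $z$ uniformly at random and $x$ with probability $p_x$. By Parseval's identity, the mean squared norm of $K(z)$ is $L\nm{K}^2$, and that of the first bracket in (\ref{eq:telescope}) is $2\nm{K}^2$. For the remaining sum, note that
\[
(\cV_x-\cU)\,\cU^\ell=\cV_x(\cU^\ell-\cV_x^\ell)+(\cV_x^{\ell+1}-\cU^{\ell+1}).
\]
As $D_0=0$, the mean squared norm of that sum is at most $\sum_{\ell=0}^{L-1}(D_\ell+D_{\ell+1})^2\leq4S^2$. Taking the root mean square of (\ref{eq:twist}) over $z$, we find
\[
\sqrt L\,\nm{K}\leq\frac{11}{g^2}\big(\sqrt2\,\nm{K}+2S\big)\leq\sqrt{\frac L8}\,\big(\sqrt2\,\nm{K}+2S\big).
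\]
Thus $\nm{K}\leq\frac12\nm{K}+S/\sqrt2$, which gives $\nm{K}^2\leq2S^2$.
\end{proof}

It remains to show that the gap survives the insertion of a phase. The first step of the proof is a commutator form of the Araki--Yamagami inequality \cite{AY}.

\begin{claim}\label{clm:twist}
Assume (\ref{eq:ugap}). For $K\in M_d$ and $|z|=1$, let $\delta_x=\nm{V_xK-zKV_x}$ and $\delta^2=\sum_xp_x\delta_x^2$. Then $\nm{K^\circ}\leq11\delta/g^2$.
\end{claim}

\begin{proof}
We may assume $K\neq0$. Let $P=(KK^\dagger)^{1/2}$ and $Q=(K^\dagger K)^{1/2}$, and consider
\[
\widetilde K=\begin{pmatrix}0&K\\K^\dagger&0\end{pmatrix},\qquad|\widetilde K|=\begin{pmatrix}P&0\\0&Q\end{pmatrix},\qquad\widetilde V_x=\begin{pmatrix}V_x&0\\0&zV_x\end{pmatrix}.
\]
The two non-zero blocks of $[\widetilde V_x,\widetilde K]$ are $V_xK-zKV_x$ and $zV_xK^\dagger-K^\dagger V_x$. The adjoint of the second is $\bar zV_x^\dagger(V_xK-zKV_x)V_x^\dagger$, so both have norm $\delta_x$. Fact~\ref{fact:lip}, applied to $\widetilde K$, gives
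\[
\nm{[V_x,P]}^2+\nm{[V_x,Q]}^2\leq2\delta_x^2 .
\]
By (\ref{eq:ugap}), $\nm{P^\circ}^2+\nm{Q^\circ}^2\leq2\delta^2/g^2$. Since $\tr P=\tr\,Q$, this implies $\nm{P-Q}\leq2\delta/g$. Writing $P^2-Q^2=(P-Q)P+Q(P-Q)$, we get
\[
\tr|P^2-Q^2|\leq4\nm{K}\,\delta/g .
\]

Next we bound $|1-z|$. By cyclicity of the trace,
\[
(1-z)\,\tr(V_xQ^2)=\tr\big(K^\dagger(V_xK-zKV_x)\big)-\tr\big(V_x(P^2-Q^2)\big).
\]
The first condition in (\ref{eq:ugap}) gives $|\tr(V_xQ^2)|\geq\frac12\nm{K}^2$. Hence $|1-z|\,\nm{K}\leq2\delta_x+8\delta/g$ for each $x$. Averaging over $x$, we may replace $\delta_x$ by $\delta$. A second use of (\ref{eq:ugap}) now gives
\[
g\nm{K^\circ}\leq\Big(\sum_xp_x\nm{[V_x,K]}^2\Big)^{1/2}\leq\delta+|1-z|\,\nm{K}\leq3\delta+\frac{8\delta}g\leq\frac{11\delta}g .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:rigid}}

\noindent\textbf{Part (a).} Put $a_x=d\rho^x$, $a=d\omega$ and $b_x=\frac12(a_x+a)$. The spectra of $a$ and of all $b_x$ lie in $[\frac1{2\kappa},\kappa]$. Since $\sum_xp_x[a_x,K]=[a,K]$,
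\[
\sum_xp_x\nm{[b_x,K]}^2=\frac14\sum_xp_x\nm{[a_x,K]}^2+\frac34\nm{[a,K]}^2\geq\frac\gamma4\nm{K^\circ}^2 .
\]
Let $s_0=\frac1{2\kappa}$, $U=a^{is_0}$ and $V_x=b_x^{is_0}$. For $y\in[\frac1{2\kappa},\kappa]$ we have $|s_0\ln y|\leq\frac{\ln(2\kappa)}{2\kappa}\leq\frac1e$. It follows that $V_x+V_x^\dagger\geq\id$. It also follows that, for $y,y'$ in this interval,
\[
|y^{is_0}-y'^{\,is_0}|\geq\frac{s_0}2\,|\ln y-\ln y'|\geq\frac{|y-y'|}{4\kappa^2}.
\]
By Fact~\ref{fact:lip}, condition (\ref{eq:ugap}) holds with $g^2=\gamma/(64\kappa^4)$. We may therefore use Lemma~\ref{lem:fourier} with $L=\lceil4\cdot10^6\kappa^8/\gamma^2\rceil$.

Let $\xi_x=\tr|\cM(a)|+\tr|\cM(b_x)|$. Since $\tr|\cM(a_x)|=2\Delta(\cN(\rho^x),\rho^x)$, the triangle inequality gives $\sum_xp_x\xi_x\leq4\,\err(\cN)$. Hence
\begin{align*}
1-\F(\cN)&\overset{(a)}\leq2\sum_{\ell=1}^L\sum_xp_x\sum_i\nm{(\cV_x^\ell-\cU^\ell)K_i}^2\\
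&\overset{(b)}\leq2L\cdot8\kappa^5e^{\pi L}\sum_xp_x\xi_x\;\leq\;64\kappa^5Le^{\pi L}\,\err(\cN).
\end{align*}
Step $(a)$ combines (\ref{eq:F}) with Lemma~\ref{lem:fourier}. Step $(b)$ is Lemma~\ref{lem:modular} with $\lambda=\frac1{2\kappa}$, $k=2\kappa^2$ and $s=\ell s_0\leq L/2$. This proves (\ref{eq:rigid}) with $B_0=64\kappa^5Le^{\pi L}$. The bound on the rate follows from Lemma~\ref{lem:single}.

\medskip
\noindent\textbf{Part (b).} Both sides of (\ref{eq:gap}) are additive over the Hermitian and anti-Hermitian parts of $K$, and neither depends on $\tr K$. So let $K$ be Hermitian and traceless. Let $\cN_s$ have the two Kraus operators $e^{\pm isK}/\sqrt2$. As $s\to0$,
\[
1-\F(\cN_s)=s^2\nm{K}^2+o(s^2),\qquad\cN_s(a_x)-a_x=-\tfrac{s^2}2\,[K,[K,a_x]]+o(s^2).
\]
The second expansion gives
\[
\err(\cN_s)\leq\frac{s^2}2\,\nm{K}\sum_xp_x\nm{[K,a_x]}+o(s^2).
\]
Substituting into (\ref{eq:rigid}) and letting $s\to0$ yields $\nm{K}\leq\frac{B_0}2\sum_xp_x\nm{[K,a_x]}$. The Cauchy--Schwarz inequality gives the gap $4/B_0^2$.\qed

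\section{Incompressibility of random ensembles}

We now prove the lower bounds in Theorems~\ref{thm:two} and~\ref{thm:many}. The upper bounds are proved in Appendix~\ref{app:protocol}.

\subsection{Band matrices in random bases}

Both lower bounds rest on the fact that a traceless matrix cannot be concentrated near the diagonal in several random bases at once.

\begin{lemma}\label{lem:band}
Fix $r\geq2$, $0<\theta<\frac12$ and $\beta>\big(1+\sqrt{2\theta(r-1)}\big)^2$. For $j=1,\ldots,r$, let $(e_{j,c})_{c=1}^d$ be independent Haar random orthonormal bases. Let $\Pi_j$ be the orthogonal projection of $M_d$ onto the span of the matrices $\ket{e_{j,c}}\bra{e_{j,c'}}$ with $|c-c'|<\theta d$. Let $P_j$ be the projector onto the span of the vectors $e_{j,c}$ with $c-1<\theta d$. With probability tending to $1$ as $d\to\infty$,
\[
\sum_j\nm{\Pi_jK}^2\leq\beta\nm{K}^2\quad\text{for all traceless }K,\qquad\text{and}\qquad\sum_jP_j\leq\beta\id .
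\]
\end{lemma}

\begin{proof}
As in the coupling of Collins and Male \cite{CM}, we realize the $j$-th basis as the eigenbasis of a Haar unitary $U_j$, ordered by the arguments $\phi_{j,c}\in[0,2\pi)$ of the eigenvalues. By conjugation invariance, this basis has the right distribution up to phases, and phases do not affect $\Pi_j$ or $P_j$.

Choose $\eta>0$ and a continuous function $f$ from the unit circle to $[0,1]$ such that $f(e^{i\phi})=1$ for $|\phi|\leq2\pi(\theta+\eta)$. We can do this with the mean $\mu$ of $f$ so close to $2\theta$ that $(1+\sqrt{\mu(r-1)})^2<\beta$.

The matrix $\ket{e_{j,c}}\bra{e_{j,c'}}$ is an eigenvector of $\Ad_{U_j}$ with eigenvalue $e^{i(\phi_{j,c}-\phi_{j,c'})}$. By Fact~\ref{fact:eig}, with probability tending to $1$ we therefore have the operator inequalities
\[
\Pi_j\leq f(\Ad_{U_j}),\qquad P_j\leq f(U_j)\qquad\text{for all }j .
\]
Approximate $f$ uniformly by trigonometric polynomials and apply Fact~\ref{fact:bc}. It then suffices to prove
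\begin{equation}\label{eq:free}
\Big\|\sum_jf(u_j)\Big\|\leq\big(1+\sqrt{\mu(r-1)}\big)^2 .
\end{equation}

We use the familiar decomposition by first letter \cite{Pow}. Let $E_j$ project $\ell^2(\mathbb F_r)$ onto the span of the reduced words that begin with the $j$-th generator or its inverse. The $E_j$ are mutually orthogonal. Moreover $(1-E_j)u_j^\ell(1-E_j)=0$ for $\ell\neq0$, so
\[
(1-E_j)f(u_j)(1-E_j)=\mu(1-E_j).
\]
For a unit vector $v$ this gives
\[
\|f(u_j)^{1/2}v\|\leq\|E_jv\|+\sqrt\mu\,\|(1-E_j)v\| .
\]
Put $y^2=\sum_j\|E_jv\|^2\leq1$. By Minkowski's inequality,
\[
\Big(\sum_j\langle v,f(u_j)v\rangle\Big)^{1/2}\leq y+\sqrt{\mu(r-y^2)} .
\]
The right side is non-decreasing in $y\in[0,1]$, because $\mu\leq1$ and $r\geq2$. Setting $y=1$ proves (\ref{eq:free}).
\end{proof}

\subsection{Lower bound for two states}\label{sec:two}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:two}]
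Apply Lemma~\ref{lem:band} to the eigenbases of $\rho^0$ and $\rho^1$, each ordered by increasing eigenvalue. Take $r=2$, $\theta=\frac1{16}$ and $\beta=1.9$, which exceeds $(1+1/\sqrt8)^2$. Assume that the conclusion of the lemma holds.

For traceless $K$, Fact~\ref{fact:lip} and the spread condition give
\[
\frac12\sum_{x}\nm{[d\rho^x,K]}^2\geq\frac{\zeta^2}2\sum_{x}\big(\nm{K}^2-\nm{\Pi_xK}^2\big)\geq\frac{\zeta^2}{20}\,\nm{K}^2 .
\]
The spread condition also gives $\alpha_c\geq\zeta$ when $c-1\geq d/16$. Thus $d\rho^x\geq\zeta(\id-P_x)$, and so $d\omega\geq\frac{\zeta}{20}\id$.

Theorem~\ref{thm:rigid}(a) now applies, with the parameters $\max\{\kappa,20/\zeta\}$ and $\min\{1,\zeta^2/20\}$. It yields (\ref{eq:rigid}) with a constant $B_0$ that depends only on $\kappa$ and $\zeta$. Since $d\omega\leq\kappa\id$, Lemma~\ref{lem:single} gives the bound with $B=\kappa B_0$.
\end{proof}

We record three consequences.

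\medskip
\noindent\textbf{Hilbert--Schmidt random states.} Such a state is $GG^\dagger/\Tr(GG^\dagger)$, where $G$ is a square matrix of independent standard complex Gaussians. Its eigenbasis is Haar distributed and independent of its spectrum. The eigenvalue distribution of $d\rho$ converges to the Marchenko--Pastur law, which has no atoms, and the largest eigenvalue converges to $4$ \cite{BS}. Choose $\zeta>0$ so that every interval of length $\zeta$ has limiting mass below $\frac1{17}$. Then the state is $(5,\zeta)$-spread with probability tending to $1$. So Theorem~\ref{thm:two} applies to two independent states of this kind.

\medskip
\noindent\textbf{Small Holevo information.} Take the rotated staircase pair and, for $0<\delta\leq1$, replace $\rho^x$ by $\sigma^x=(1-\delta)\omega+\delta\rho^x$. The average state is unchanged. Because $\delta\rho^x=\sigma^x-(1-\delta)\omega$, a channel with error $\eps$ on the new pair has error at most $2\eps/\delta$ on the old pair. The new pair therefore needs the rate
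\[
2(1-2B\eps/\delta)\log d-3 .
\]
It arises by flipping the label with probability $\frac{1-\delta}2$. So its Holevo information is at most $1-h_2(\frac{1-\delta}2)\leq\delta^2$, where $h_2$ is the binary entropy. Hence, at a small error $\eps$, Holevo information $O(\eps^2)$ is compatible with the rate $\log d-3$. The order $\eps^2$ cannot be lowered. If the Holevo information is at most $\eps^2$, then by Pinsker's inequality Bob can output $\omega$ without any message.

\medskip
\noindent\textbf{Single-copy memories.} A channel that factors through a memory of dimension $D$ has Kraus operators of rank at most $D$, so $\F(\cN)\leq D/d$, as observed in \cite{WCDHW}. By (\ref{eq:rigid}), its error is at least $(1-D/d)/B_0$. This extends the single-copy recovery bound of \cite{SZ} to random spread pairs, and to every ensemble covered by Theorem~\ref{thm:rigid}(a).

\subsection{Lower bound for many states}

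\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:many}]
Fix $r\geq5$, put $k=2r$, and suppose first that $k$ divides $d$. Take $\theta=1/k$ and $\beta=4$ in Lemma~\ref{lem:band}. This is allowed because $2\theta(r-1)<1$. For large $d$, fix bases for which the conclusion holds.

Cut the $j$-th basis into $k$ consecutive blocks of size $d/k$, with projectors $Q_{j,1},\ldots,Q_{j,k}$. The ensemble consists of the $rk=2r^2$ equiprobable states $\rho^{j,s}=\frac kdQ_{j,s}$. Its average is $\id/d$. For any channel $\cN$,
\begin{align*}
1-\err(\cN)&\overset{(a)}\leq\frac1{rk}\sum_{j,s}\Tr\big(Q_{j,s}\,\cN(\rho^{j,s})\big)=\frac1r\sum_{i,j,s}\nm{Q_{j,s}K_iQ_{j,s}}^2\\
&\overset{(b)}\leq\frac1r\sum_{i,j}\nm{\Pi_jK_i}^2\\
&\overset{(c)}=\F(\cN)+\frac1r\sum_{i,j}\nm{\Pi_jK_i^\circ}^2\\
&\overset{(d)}\leq\F(\cN)+\frac4r\big(1-\F(\cN)\big).
\end{align*}
In $(a)$ we use $Q_{j,s}$ as a test, which $\rho^{j,s}$ passes with certainty. Step $(b)$ holds because indices in one block differ by less than $d/k$. Step $(c)$ holds because $\Pi_j$ is an orthogonal projection that fixes $\id$. Step $(d)$ is Lemma~\ref{lem:band} together with (\ref{eq:F}).

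Thus $1-\F(\cN)\leq\frac r{r-4}\,\err(\cN)$. Lemma~\ref{lem:single} with $\kappa=1$ gives
\[
R(\cE,\eps)\geq2\Big(1-\frac{r}{r-4}\,\eps\Big)_+\log d-1 ,
\]
where we may take the positive part because rates are non-negative.

For a general large $d$, build the ensemble on a subspace of dimension $k\lfloor d/k\rfloor\geq d/2$. Bob can append a channel that maps into this subspace and fixes all states on it, and this does not increase the error. So the same bound holds with $-3$ in place of $-1$.

For $m\geq50$, take $r=\lfloor\sqrt{m/2}\rfloor$ and $c_m=4\sqrt m/(r-4)$. Then $\frac r{r-4}=1+c_m/\sqrt m$ and $c_m\to4\sqrt2$. For $2\leq m<50$, use the staircase pair of Theorem~\ref{thm:two} and take $c_m=B\sqrt m$.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{ALT} A. Anshu, D. Leung and D. Touchette, ``Incompressibility of classical distributions,'' \emph{IEEE Trans. Inf. Theory} 68, 1758 (2022). arXiv:1911.09126.
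\bibitem{AY} H. Araki and S. Yamagami, ``An inequality for Hilbert--Schmidt norm,'' \emph{Commun. Math. Phys.} 81, 89 (1981).
\bibitem{KKL} Z. Baghali Khanian, K. Kuroiwa and D. Leung, ``Rate-distortion theory for mixed states,'' arXiv:2208.11698.
\bibitem{KW} Z. Baghali Khanian and A. Winter, ``General mixed-state quantum data compression with and without entanglement assistance,'' \emph{IEEE Trans. Inf. Theory} 68, 3130 (2022).
\bibitem{BS} Z. Bai and J. W. Silverstein, \emph{Spectral Analysis of Large Dimensional Random Matrices}, 2nd ed., Springer (2010).
\bibitem{BCFJS} H. Barnum, C. M. Caves, C. A. Fuchs, R. Jozsa and B. Schumacher, ``On quantum coding for ensembles of mixed states,'' arXiv:quant-ph/0008024.
\bibitem{BG} S. Beigi and A. Gohari, ``Quantum achievability proof via collision relative entropy,'' \emph{IEEE Trans. Inf. Theory} 60, 7980 (2014).
\bibitem{BC} C. Bordenave and B. Collins, ``Strong asymptotic freeness for independent uniform variables on compact groups associated to nontrivial representations,'' \emph{Invent. Math.} 237 (2024). Numbering as in arXiv:2012.08759.
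\bibitem{CV} E. A. Carlen and A. Vershynina, ``Recovery map stability for the data processing inequality,'' arXiv:1710.02409.
\bibitem{CM} B. Collins and C. Male, ``The strong asymptotic freeness of Haar and deterministic matrices,'' \emph{Ann. Sci. \'Ec. Norm. Sup\'er.} 47, 147 (2014).
\bibitem{DS} P. Diaconis and M. Shahshahani, ``On the eigenvalues of random matrices,'' \emph{J. Appl. Probab.} 31A, 49 (1994).
\bibitem{Has} M. B. Hastings, ``Random unitaries give quantum expanders,'' \emph{Phys. Rev. A} 76, 032315 (2007).
\bibitem{HW} C. Hirche and A. Winter, ``An alphabet-size bound for the information bottleneck function,'' \emph{Proc. IEEE ISIT}, 2383 (2020).
\bibitem{Hor} M. Horodecki, ``Limits for compression of quantum information carried by ensembles of mixed states,'' \emph{Phys. Rev. A} 57, 3364 (1998).
\bibitem{KI1} M. Koashi and N. Imoto, ``Compressibility of quantum mixed-state signals,'' \emph{Phys. Rev. Lett.} 87, 017902 (2001).
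\bibitem{KI2} M. Koashi and N. Imoto, ``Operations that do not disturb partially known quantum states,'' \emph{Phys. Rev. A} 66, 022318 (2002).
\bibitem{Kos} H. Kosaki, ``Relative entropy of states: a variational expression,'' \emph{J. Operator Theory} 16, 335 (1986).
\bibitem{Kur} K. Kuroiwa, ``Exponential strong converse for blind quantum data compression,'' arXiv:2609.38328.
\bibitem{KL} K. Kuroiwa and D. Leung, ``Rate reduction of blind quantum data compression with local approximations based on unstable structure of quantum states,'' \emph{Phys. Rev. A} 107, 052421 (2023).
\bibitem{Petz} D. Petz, ``Sufficient subalgebras and the relative entropy of states of a von Neumann algebra,'' \emph{Commun. Math. Phys.} 105, 123 (1986).
\bibitem{Pow} R. T. Powers, ``Simplicity of the $C^*$-algebra associated with the free group on two generators,'' \emph{Duke Math. J.} 42, 151 (1975).
\bibitem{Sch} B. Schumacher, ``Quantum coding,'' \emph{Phys. Rev. A} 51, 2738 (1995).
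\bibitem{SZ} W. Song and X.-L. Zong, ``Quantum incompressibility with a binary classical reference,'' arXiv:2612.03046.
\bibitem{Wilde} M. M. Wilde, \emph{Quantum Information Theory}, 2nd ed., Cambridge University Press (2017).
\bibitem{WCDHW} L. H. Wolff, M. Christandl, B. Durhuus, C. Hirche and A. Winter, ``Incompressible quantum information,'' arXiv:2611.28361.
\end{thebibliography}

\appendix

\section{Protocols for the upper bounds}\label{app:protocol}

The upper bounds in Theorems~\ref{thm:two} and~\ref{thm:many} follow by combining the next two lemmas. They hold in every dimension, for local error.

\begin{lemma}
Suppose that a measure-and-prepare channel $\cN$ with at most $m$ outcomes has $\err(\cN)\leq\eps_0$, where $\eps_0>0$. Then
\[
R(\cE,\eps)\leq2(1-\eps/\eps_0)_+\log d+\log m .
\]
\end{lemma}

\begin{proof}
Let $\theta=(1-\eps/\eps_0)_+$. Alice chooses a uniformly random cyclic interval of $\lceil\theta n\rceil$ positions and announces it. She teleports those copies. She measures the other copies and sends the outcomes, and Bob prepares the corresponding states.
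\begin{itemize}
\item \textbf{Cost.} The message has at most $\log n+2\lceil\theta n\rceil\log d+n\log m$ bits.
\item \textbf{Error.} Each position undergoes the identity with probability at least $\theta$, and $\cN$ otherwise. Its error is at most $(1-\theta)\eps_0\leq\eps$.
\end{itemize}
Now let $n\to\infty$.
\end{proof}

\begin{lemma}
Every ensemble of at most $m$ states admits a measure-and-prepare channel with at most $m$ outcomes and error at most $(1+1/\sqrt m)^{-1}$. For two equiprobable states, error at most $\frac18$ is achievable.
\end{lemma}

\begin{proof}
Consider first two equiprobable states at trace distance $\Delta$. The Helstrom measurement guesses the label wrongly with probability $\frac{1-\Delta}2$. Preparing the guessed state gives the error $\frac{\Delta(1-\Delta)}2\leq\frac18$.

In general, discard labels of probability zero and restrict to the support of $\omega$. Put $\eta=1/(\sqrt m+1)$. The target error is $1-\eta$, and $(1-\eta)^2=m\eta^2$. Let $T_x$ project onto the positive part of $\rho^x-\omega$, and define
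\[
t_x=\Tr(T_x\rho^x),\qquad v_x=\Tr(T_x\omega),\qquad t=\sum_xp_xt_x,\qquad v=\sum_xp_xv_x .
\]
The channel that always outputs $\omega$ has error $t-v$. We may therefore assume $t-v>1-\eta$. Since $t\leq1$, this implies $t>1-\eta$ and $v<\eta t$.

In this case Alice uses the pretty good measurement $\{p_x\omega^{-1/2}\rho^x\omega^{-1/2}\}_x$, and Bob prepares the state named by the outcome. The error is at most $1-P$, where $P$ is the probability of a correct guess. As in \cite{BG}, we write
\[
P=\sum_xp_x^2q_x,\qquad q_x=\Tr\big[(\omega^{-1/4}\rho^x\omega^{-1/4})^2\big].
\]
The Cauchy--Schwarz inequality gives $t_x^2\leq q_x\Tr(T_x\omega^{1/2}T_x\omega^{1/2})\leq q_xv_x$. Therefore
\[
\frac{t^{3/2}}{\sqrt m}\overset{(a)}\leq\sum_x(p_xt_x)^{3/2}\leq\sum_xp_x^{3/2}t_x\leq\sum_x\sqrt{p_x^2q_x}\,\sqrt{p_xv_x}\leq\sqrt{Pv},
\]
where $(a)$ is convexity of $y\mapsto y^{3/2}$. Using $v<\eta t$ and $t>1-\eta$, we conclude that $P\geq t^2/(m\eta)\geq\eta$.
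\end{proof}

\section{The classical ensemble at larger error}\label{app:classical}

\begin{proposition}
For $d\geq2$ and $0<\eps\leq1$, the equiprobable ensemble of $\id/d$ and the staircase state satisfies
\[
R(\cE,\eps)\geq\min\Big\{\log d,\ \frac12\log\frac1\eps\Big\}-6 .
\]
\end{proposition}

\begin{proof}
The rate is non-increasing in $\eps$, so we may assume $\eps\geq1/d^2$. Given an $(n,R,\eps)$ protocol, take the channel $\cN$ of Lemma~\ref{lem:single}. Measure $W$ in the Schmidt basis of $\psi$, and $C'$ in the common eigenbasis of the two states. The outcomes $J,J'\in\{1,\ldots,d\}$ have the distribution
\[
\Pr[J=c,\,J'=c']=\omega_{cc}\sum_i|\bra{c'}K_i\ket{c}|^2 .
\]
By data processing, $R\geq\mi{J}{J'}\geq H(J)-H(J-J')$, where $H$ is the Shannon entropy.

Apply Lemma~\ref{lem:identity} with $t=1$, $a=\id$, $b=\mathrm{diag}(b_c)$ and $Z=\mathrm{diag}(z_c)$, where $b_c=\frac{2c}{d+1}$ and $z_c=\frac1{1+b_c}$. The left side equals $2\,\mathbb E(z_J-z_{J'})^2$. The right side is at most $2\,\err(\cN)$, because $(\id-Z)^2$ and $Z^2$ lie between $0$ and $\id$. Moreover,
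\[
|z_c-z_{c'}|\geq\frac{|b_c-b_{c'}|}9\geq\frac{4|c-c'|}{27d}.
\]
Hence $\mathbb E(J-J')^2\leq\frac{729}{16}d^2\eps$.

Add to $J-J'$ an independent variable that is uniform on $[-\frac12,\frac12]$. The sum has differential entropy $H(J-J')$. Its second moment is at most $\frac{729}{16}d^2\eps+\frac1{12}\leq46d^2\eps$. Gaussians maximize differential entropy at a given second moment, so
\[
H(J-J')\leq\tfrac12\log(92\pi e\,d^2\eps)\leq\log(29d\sqrt\eps).
\]
Finally, $\omega_{cc}\leq\frac3{2d}$ gives $H(J)\geq\log\frac{2d}3$. Therefore
\[
R\geq\frac12\log\frac1\eps-\log\frac{87}2\geq\frac12\log\frac1\eps-6 .\qedhere
\]
\end{proof}

\end{document}
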